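# Deep Nonexpansive Networks Have Finite Memory: A Sharp $2^d d!$ Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed point analyses of deep networks usually assume that one layer is repeated and that this layer is a contraction. We remove both assumptions. Consider a stationary ergodic sequence of layers on a compact subset of $\mathbb R^d$, each with $\ell_\infty$ Lipschitz constant at most $1$. We prove that the input and a bounded number of first and last layers determine the output up to $2^d d!$ possibilities, with any prescribed accuracy and confidence. The number of possibilities does not depend on the depth or the accuracy, and it is optimal. For monotone layers on a box, the optimal number is $d!$.

The proof rests on a geometric theorem: a compact subset of $\ell_\infty^d$ with a transitive isometry group has at most $2^d d!$ points. Equality holds only for translates of generic orbits of the signed permutation group. The finiteness theorems of nonlinear Perron–Frobenius theory assume that the group is commutative, which suffices for one repeated layer but not for different layers. We also determine exactly which finite groups can be tracked by a recurrent network whose Lipschitz bound is enforced row by row.

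## 1 INTRODUCTION

Hidden states of deep networks often settle down, and this has been used to justify skipping layers. Ke, Li, Liang, Shi and Song [KLL+24] study the phenomenon through looped networks $x\mapsto g(Wx+b)$. They assume that every row of the Jacobian has $\ell_1$-norm at most $K<1$ on an invariant region. Banach's theorem then gives a fixed point in that region, and the later layers change almost nothing.

Two features of deep networks lie outside this analysis. First, the layers usually differ, because the weights are untied or because each step reads a new token. Second, contractions forget exponentially fast, so a network that carries information indefinitely must leave the regime $K<1$. The first case in which it can do so is $K=1$. This leads to the following question:

> *How much can the middle layers of a very deep network affect its output, if the layers differ but none of them expands distances?*

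In the Euclidean norm there is no finite answer, since rotations of a disk accumulate an arbitrary angle. In the $\ell_\infty$-norm, which is the norm of [KLL+24], we show that they contribute at most $\log_2(2^d d!)$ bits, and that this amount is attained.

For one repeated layer, it is classical that bounded trajectories approach finite cycles. The limit set of such a trajectory is an orbit of a commutative group of isometries. Different layers produce noncommutative groups, whose elements need not extend to linear maps. Our main geometric result handles every such group.

**Our contributions:**

- We prove that a compact homogeneous subset of $\ell_\infty^d$ has at most $2^d d!$ points, and we classify the extremal sets (Theorems 4.2 and 4.3).
- We show that a stationary ergodic nonexpansive network is asymptotically a permutation automaton with at most $2^d d!$ states, observed through a filter of the past layers (Theorem 4.4). This gives the bound on the middle layers (Theorem 4.5). The automaton description survives summable noise (Theorem 4.6).
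- We bound the size of the permutation automata that a nonexpansive network can track (Theorem 5.2).
- We prove that row-normalized networks track a finite group if and only if it is a quotient of a group of $d\times d$ signed permutation matrices (Theorem 5.3).

**Roadmap.** Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 contains the main theorems. Section 5 applies them to state tracking. Section 6 gives examples showing sharpness, and Section 7 concludes.

## 2 RELATED WORK

Section 2.1 concerns a single nonexpansive map, Section 2.2 sequences of maps, and Section 2.3 neural networks.

### 2.1 Iteration of Nonexpansive Maps

A nonexpansive map acts isometrically on each compact limit set [DS73]. In the $\ell_\infty$-norm these sets are finite [Wel87, Nus90, Sin90]; see [LN12] for an account.

Martus [Mar89] bounded the period of a single map by $2^d d!$. Lemmens and Scheutzow [LS05] improved this to $\max_k 2^k\binom dk$, and Nussbaum conjectured the value $2^d$. The geometric versions of these results concern sets with a transitive *commutative* group of isometries [Nus90, LSS07].

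Theorem 4.2 shows that Martus's number is the exact answer for arbitrary groups. We know the theses [Wel87, Mar89] only through later accounts, which state their results for a single map. The idea of using diametral pairs to pass to a face of the bounding box goes back, to our knowledge, to this early work. We combine it with a minimal block of the group action, which makes commutativity unnecessary.

Lins [Lin24], building on [LvG03], showed that the periods of a real analytic $\ell_\infty$-nonexpansive map divide twice the order of a permutation of $d$ letters. Theorem 5.3 is a linearization result in the same spirit. It applies to noncommuting layers and assumes no smoothness.

### 2.2 Iteration of Varying Maps

Under uniform contraction, the state of a recurrent network is a function of its past inputs. This is the echo state property [Jae01]. For random diffeomorphisms, negative Lyapunov exponents lead to finitely supported sample measures [LeJ87]. Our results assume no contraction, even on average, and the bound depends only on the dimension. We use the standard pullback attractor construction [CF94].

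### 2.3 Looped Networks and State Tracking

Weight-tied networks appear as equilibrium models [BKK19] and as programmable computers [GRS+23]. Word problems of finite groups are a standard test of their sequential counterparts. Linear recurrent models pass or fail this test according to the transition matrices they allow [MPS24, GSZ+25]. Our bounds allow arbitrary nonlinear transitions that are nonexpansive.

Layerwise norm constraints are known to restrict the functions that a feedforward network can represent [ALG19]. Theorem 5.3 identifies their exact cost for tracking groups.

## 3 PRELIMINARY

We fix notation in Section 3.1, define nonexpansive maps in Section 3.2, and describe the networks in Section 3.3.

### 3.1 Notations

We write $[d]=\{1,\dots,d\}$. Absolute values and inequalities of vectors are entrywise. Let $B_d$ be the group of $d\times d$ signed permutation matrices, so that $|B_d|=2^d d!$. A vector is *generic* if the absolute values of its entries are distinct and nonzero.

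### 3.2 Nonexpansive Maps

Fix a finite set $\Phi$ of linear functionals that spans the dual of $\mathbb R^d$. Put

$$\rho(x,y):=\max\Big\{0,\ \max_{\phi\in\Phi}\phi(x-y)\Big\},\qquad \|x-y\|:=\max\{\rho(x,y),\rho(y,x)\}.$$

Then $\|\cdot\|$ is a norm. Let $M$ be the number of ordered bases of the dual space that consist of elements of $\Phi$.

**Definition 3.1** (Nonexpansive maps and homogeneous sets). A map $f$ is *nonexpansive* if $\rho(f(x),f(y))\le\rho(x,y)$ for all $x,y$. It is *isometric* if equality always holds. We write $\mathrm{Iso}(X)$ for the group of isometric bijections of $X$. A nonempty set $X$ is *homogeneous* if this group is transitive on $X$.

A nonexpansive map also does not increase $\|\cdot\|$-distances. Two choices of $\Phi$ matter most.

- **The $\ell_\infty$ case.** Here $\Phi=\{\pm x_1,\dots,\pm x_d\}$. Then $\rho(x,y)=\|x-y\|_\infty$ and $M=2^d d!$.
- **The monotone case.** Here $\Phi=\{x_1,\dots,x_d\}$ and $M=d!$. Every order-preserving, $\ell_\infty$-nonexpansive map on a box is nonexpansive for this $\rho$. Indeed, $f(x)\le f(\max(x,y))\le f(y)+\rho(x,y)\mathbf 1_d$.

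### 3.3 Deep Nonexpansive Networks

Let $D\subset\mathbb R^d$ be nonempty and compact. Let $\mathcal N$ be the set of nonexpansive maps $D\to D$, with the uniform metric. It is compact by the Arzelà–Ascoli theorem.

**Definition 3.2** (Stationary network). A *stationary network* is a stationary ergodic process $(f_t)_{t\in\mathbb Z}$ with values in $\mathcal N$. For $s\le t$ we write

$$F_{s,t}:=f_t\circ\cdots\circ f_{s+1}.$$

Its output at depth $L$ on input $x$ is $F_{0,L}(x)$.

This includes a single looped layer, independent identically distributed layers, and a recurrent network reading a stationary ergodic token stream. On a convex domain, a differentiable layer is $\ell_\infty$-nonexpansive if every row of its Jacobian has $\ell_1$-norm at most $1$. This is the criterion of [KLL+24, Lemma 3.4] with $K=1$.

**Definition 3.3** (Row-normalized block). A *row-normalized block* is a map $\mathbb R^d\to\mathbb R^d$ composed of layers $x\mapsto g(Wx+b)$. Each $g$ is an entrywise $1$-Lipschitz activation, and each row of each $W$ has $\ell_1$-norm at most $1$. The depth and the hidden widths are arbitrary.

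## 4 MAIN RESULTS

Section 4.1 proves the geometric theorem. Section 4.2 derives the behavior of deep networks, and Section 4.3 adds noise.

### 4.1 General Theorem

The key fact holds for every subset of a homogeneous set.

**Lemma 4.1** (Exposure). *Let $X\subset\mathbb R^d$ be compact and homogeneous. Let $F\subseteq X$ have at least two points, and let $x\in F$. Then some $\phi\in\Phi$ is nonconstant on $F$ and attains its maximum over $F$ at $x$.*

*Proof.* Let $G=\mathrm{Iso}(X)$. Call a closed set $Y\subseteq X$ a *block* if every $g\in G$ satisfies $gY=Y$ or $gY\cap Y=\emptyset$. The set $X$ is a block, and intersections of blocks are blocks. Hence there is a smallest block $Y$ containing $F$. Any element of $G$ that sends one point of $Y$ into $Y$ preserves $Y$. Thus the stabilizer $H$ of $Y$ is transitive on $Y$.

Let $\delta:=\max_{Y\times Y}\rho>0$. For $u\in Y$ define

$$P(u):=\{y\in Y:\rho(u,y)=\delta\}.$$

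These sets are compact, and $hP(u)=P(hu)$ for $h\in H$. In particular, they are all nonempty. We claim that

$$P(u)\subseteq P(v)\quad\Longrightarrow\quad P(u)=P(v).\tag{1}$$

Indeed, choose $h\in H$ with $hv=u$. It maps the compact set $P(v)$ isometrically into itself, with image $P(u)$. This map is onto by Lemma A.1.

Now put $Y':=\{u\in Y:P(u)=P(x)\}$. It has three properties.

- It is closed, because (1) gives $Y'=\bigcap_{y\in P(x)}\{u\in Y:\rho(u,y)=\delta\}$.
- It is a block. If $gY'$ meets $Y'$, then $g\in H$, and $H$ permutes the level sets of $P$.
- It is a proper subset of $Y$. If $y\in P(x)$, then $y\notin P(y)$, so $y\notin Y'$.

By the minimality of $Y$, there is $u\in F\setminus Y'$. By (1), there is $y\in P(x)\setminus P(u)$. Choose $\phi\in\Phi$ with $\phi(x-y)=\delta$. Every $v\in Y$ satisfies

$$\phi(v-y)\le\rho(v,y)\le\delta=\phi(x-y),$$

where the first step is the definition of $\rho$ and the second is the definition of $\delta$. The second step is strict for $v=u$. So $x$ maximizes $\phi$ over $F$, and $\phi(u)<\phi(x)$. ∎

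**Theorem 4.2** (General result). *Every compact homogeneous set $X\subset\mathbb R^d$ has at most $M$ points. In particular:*

- *In the $\ell_\infty$ case, $|X|\le 2^d d!$.*
- *In the monotone case, $|X|\le d!$.*

*Both bounds are attained.*

*Proof.* Fix $x\in X$ and put $F_0=X$. As long as $F_k\ne\{x\}$, apply Lemma 4.1 to $F_k$ and $x$ to obtain $\phi_{k+1}$. Let $F_{k+1}$ be the set of maximizers of $\phi_{k+1}$ over $F_k$. It contains $x$.

The functionals $\phi_1,\dots,\phi_k$ are constant on $F_k$, and $\phi_{k+1}$ is not. So the chosen functionals are linearly independent, and the process stops after at most $d$ steps. Extend them to an ordered basis from $\Phi$. Then $x$ is the lexicographic maximum of $X$ for this basis.

Each ordered basis has exactly one lexicographic maximum in $X$. We have shown that the resulting map from ordered bases to $X$ is onto, so $|X|\le M$.

The orbits of a generic vector under signed permutations and under permutations attain the two bounds. ∎

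Although the isometries in Theorem 4.2 may be nonlinear, only linear orbits attain the $\ell_\infty$ bound.

**Theorem 4.3** (Equality case). *A homogeneous subset of $\ell_\infty^d$ has $2^d d!$ points if and only if it equals $c+B_d\,a$ for some $c\in\mathbb R^d$ and some $a$ with $a_1>\dots>a_d>0$.*

*Proof.* Such sets are homogeneous and have $2^d d!$ points. We prove the converse by induction on $d$. The case $d=1$ is immediate, so let $d\ge2$.

**Step 1: the faces.** The map from ordered bases to $X$ is now a bijection. Let $X_\phi$ be the set of maximizers of $\phi$ over $X$. Running the process above from $X_\phi$ shows that its points are exactly the lexicographic maxima for bases beginning with $\phi$. Hence the $2d$ faces $X_\phi$ partition $X$, and each has $2^{d-1}(d-1)!$ points.

Let $2a_1$ be the diameter of $X$. By homogeneity, each $x\in X_\phi$ is at distance $2a_1$ from some point. A functional realizing this distance is maximized at $x$, so it must be $\phi$. Thus every coordinate has a range of length $2a_1$. Translate $X$ so that its bounding box is $[-a_1,a_1]^d$.

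The points at distance $2a_1$ from $x\in X_\phi$ are exactly those of $X_{-\phi}$. Therefore isometries permute the faces. It follows that the faces are homogeneous and pairwise isometric.

By induction, $X_\phi$ is a generic $B_{d-1}$-orbit in the hyperplane $\phi=a_1$, with some center $c_\phi$. The parameters of such an orbit are determined by its metric: the largest is half the diameter, and the others are found recursively from a face. So all faces have the same parameters $a_2>\dots>a_d>0$.

**Step 2: the centers.** Put

$$\tau:=\max_{\phi,\ \psi\ne\pm\phi}\psi(c_\phi)\ge0,\qquad m:=a_2+\tau.$$

Then $m$ is the largest value of $\psi(x)$ with $x\in X_\phi$ and $\psi\ne\pm\phi$. Since the faces are disjoint, $m<a_1$.

Let $x\in X_\phi$ and $y\in X_{-\psi}$, where $\psi\ne\pm\phi$. The two distinguished coordinates of $x$ and $y$ differ by $a_1+\psi(x)$ and $a_1-\phi(y)$. Every other coordinate differs by at most $2m<a_1+m$. Hence

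$$\|x-y\|_\infty=a_1+m\quad\Longleftrightarrow\quad\psi(x)=m\ \text{ or }\ \phi(y)=-m.\tag{2}$$

Call $x\in X_\phi$ *marked* if an entire face lies at distance $a_1+m$ from it. That face cannot be $X_\phi$ or $X_{-\phi}$. Also, $\phi$ is nonconstant on every other face. So by (2), $x$ is marked if and only if $\psi(x)=m$ for some $\psi\ne\pm\phi$. Some point is marked by the definition of $m$. Isometries preserve marking, so every point is marked.

Given $\phi$ and $\psi\ne\pm\phi$, choose $x\in X_\phi$ with $\psi(x-c_\phi)=a_2$. Every other $\psi'\ne\pm\phi$ has $\psi'(x-c_\phi)<a_2$, and hence $\psi'(x)<m$. Since $x$ is marked, $\psi(x)=m$, which means $\psi(c_\phi)=\tau$.

The same holds for $-\psi$, so $\tau=0$. Thus each $c_\phi$ lies on its coordinate axis, and $X=B_d\,a$. ∎

### 4.2 Deep Networks with Varying Layers

The next theorem takes the place of Banach's theorem when the layers vary and $K=1$.

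**Theorem 4.4** (Finite automaton structure). *Let $(f_t)$ be a stationary network. There is a nonrandom compact set $A\subseteq D$, together with isometric maps $\iota_t:A\to D$ and elements $g_t\in G:=\mathrm{Iso}(A)$, with the following properties.*

- *Every orbit of $G$ has at most $M$ points.*
- *The pair $(\iota_t,g_t)$ is a Borel function of $(f_t,f_{t-1},\dots)$, and this function does not depend on $t$.*
- *Almost surely, $f_t\circ\iota_{t-1}=\iota_t\circ g_t$ for all $t$.*
- *Almost surely, for every $s$,*

$$e_{s,t}:=\max_{x\in D}\operatorname{dist}\big(F_{s,t}(x),\iota_t(A)\big)\to0\quad\text{as }t\to\infty.$$

- *Almost surely, for every $s\ge0$ and $x\in D$ there is $a\in A$ with*

$$\|F_{s,t}(x)-\iota_t(g_t\cdots g_1a)\|\to0\quad\text{as }t\to\infty.$$

*Proof.* **Step 1: the attractor.** Define

$$A_t:=\bigcap_{s\le t}F_{s,t}(D).$$

The nonempty compact sets $F_{s,t}(D)$ decrease to $A_t$ as $s\to-\infty$, so they converge to it in the Hausdorff metric. Thus $A_t$ is a Borel function of $(f_t,f_{t-1},\dots)$. By compactness, $f_t(A_{t-1})=A_t$.

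**Step 2: its shape is not random.** Say that a compact set *dominates* a $k\times k$ matrix $R$ if it contains points $a_1,\dots,a_k$ with $\rho(a_i,a_j)\ge R_{ij}$ for all $i,j$. This is a closed condition on the set.

If $A_t$ dominates $R$, then so does $A_{t-1}$, by taking preimages under $f_t$. These two events have equal probability by stationarity. So they agree almost surely, and by ergodicity their probability is $0$ or $1$.

There are countably many rational matrices. Hence there is a fixed compact set $A\subseteq D$ such that, almost surely, every $A_t$ dominates exactly the same rational matrices as $A$. By Lemma A.2, every $A_t$ is isometric to $A$, and $f_t:A_{t-1}\to A_t$ is an isometric bijection.

**Step 3: the automaton.** Let $\mathcal E$ be the compact metric space of isometric maps $A\to D$. The map $\iota\mapsto\iota(A)$ is continuous, so by Lemma A.3 it has a Borel right inverse $\sigma$ on its image. Put

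$$\iota_t:=\sigma(A_t),\qquad g_t:=\iota_t^{-1}\circ f_t\circ\iota_{t-1},$$

with arbitrary fixed values on the null set where these are undefined. This gives the second and third properties.

The group $G$ is compact by the Arzelà–Ascoli theorem and Lemma A.1. Its orbits are therefore compact homogeneous subsets of $\mathbb R^d$. Theorem 4.2 gives the first property.

**Step 4: convergence.** Since $f_{t+1}$ is nonexpansive and maps $A_t$ onto $A_{t+1}$, the quantity $e_{s,t}$ is nonincreasing in $t$. It has the same law as $e_{s-t,0}$, which tends to $0$ by Step 1. Hence $e_{s,t}\to0$ almost surely.

For $t\ge0$ put $u_t(a):=\iota_t(g_t\cdots g_1a)$. Then $u_t$ maps $A$ isometrically onto $A_t$, and $f_{t+1}\circ u_t=u_{t+1}$.

Given $s$ and $x$, choose $a_k\in A$ with $\|F_{s,k}(x)-u_k(a_k)\|\le e_{s,k}$. Let $a$ be a limit point of $(a_k)$. For $t\ge k$ we have

$$\|F_{s,t}(x)-u_t(a)\|\le\|F_{s,k}(x)-u_k(a)\|\le e_{s,k}+\|a_k-a\|,$$

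where the first step uses nonexpansiveness and the second uses that $u_k$ is isometric. The right side tends to $0$ along a subsequence of $k$. This proves the last property. ∎

The state of the automaton is $q_t=g_tq_{t-1}$, and it stays in the finite set $Ga$. If all layers are contractions with a common constant $K<1$, then $A$ is a single point. If all layers are equal, then $\iota_t$ and $g_t$ are constant, and we recover convergence to a cycle.

We can now answer the question of the introduction.

**Theorem 4.5** (Skipping the middle layers). *Let $(f_t)$ be a stationary network and let $\epsilon>0$. There are an integer $n$ and a rule with the following properties.*

- *From an input $x$, the first $n$ layers and the last $n$ layers, the rule produces a list of at most $M$ points.*
- *For every depth $L\ge2n$, with probability at least $1-\epsilon$, the output $F_{0,L}(x)$ is within $\epsilon$ of its list for all $x\in D$ simultaneously.*

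*Proof.* Put $\eta=\epsilon/4$. Partition $\mathcal E$ into finitely many Borel sets of diameter at most $\eta$. The event that $\iota_0$ lies in a given part can be approximated in probability by events depending on finitely many of $f_0,f_{-1},\dots$.

Hence, for large $n$, there is a Borel map $J:\mathcal N^n\to\mathcal E$ such that $J_t:=J(f_{t-n+1},\dots,f_t)$ satisfies

$$\Pr\Big[\max_{a\in A}\|J_t(a)-\iota_t(a)\|>\eta\Big]\le\eta.$$

By stationarity this holds for every $t$. We also take $n$ large enough that $\Pr[e_{0,n}>\eta]\le\eta$.

The rule chooses $a\in A$ minimizing $\|F_{0,n}(x)-J_n(a)\|$ and outputs the list $J_L(Ga)$. This list has at most $M$ points and uses only the permitted data.

With probability at least $1-3\eta$, we have $e_{0,n}\le\eta$, and $J_n,J_L$ are within $\eta$ of $\iota_n,\iota_L$. On this event the minimum above is at most $2\eta$. Writing $q=g_L\cdots g_{n+1}a\in Ga$, we obtain

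$$
\begin{aligned}
\|F_{0,L}(x)-J_L(q)\|&\le\|F_{0,L}(x)-\iota_L(q)\|+\eta\\
&\le\|F_{0,n}(x)-\iota_n(a)\|+\eta\\
&\le4\eta,
\end{aligned}
$$

where the first step compares $J_L$ with $\iota_L$, the second uses $\iota_L(q)=F_{n,L}(\iota_n(a))$, and the third compares $\iota_n$ with $J_n$. ∎

### 4.3 Perturbed Iteration

**Theorem 4.6** (Robust version). *In the setting of Theorem 4.4, the following holds almost surely. Let $(x^{(t)})_{t\ge0}$ be any sequence in $D$ with*

$$x^{(t)}=f_t(x^{(t-1)})+h_t,\qquad\sum_t\|h_t\|<\infty.$$

*Then $\|x^{(t)}-\iota_t(g_t\cdots g_1a)\|\to0$ for some $a\in A$.*

*Proof.* Let $r_s=\sum_{k>s}\|h_k\|$. By induction on $t$, we have $\|x^{(t)}-F_{s,t}(x^{(s)})\|\le r_s$ for $t\ge s$. Theorem 4.4 therefore gives $a_s\in A$ with $\limsup_t\|x^{(t)}-u_t(a_s)\|\le r_s$.

Let $a$ be a limit point of $(a_s)$. Since $u_t$ is isometric,

$$\limsup_t\|x^{(t)}-u_t(a)\|\le r_s+\|a_s-a\|.$$

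The right side tends to $0$ along a subsequence of $s$. ∎

## 5 CASE STUDY

We now consider recurrent networks that read arbitrary words, in the $\ell_\infty$ case. Let $\Gamma$ be a transitive group of permutations of a finite set $Q$. Fix $q_0\in Q$ and a nonempty generating set of $\Gamma$, whose elements we call letters.

**Definition 5.1** (State tracking). A recurrent network of width $d$ consists of a set $D\subseteq\mathbb R^d$, an initial state $x^{(0)}\in D$, and a map $f_\gamma:D\to D$ for each letter $\gamma$. It *tracks* $(\Gamma,Q)$ if both of the following hold:

- The reachable states form a bounded set.
- There is $\mu>0$ such that any two words sending $q_0$ to different elements send $x^{(0)}$ to states at distance at least $\mu$.

**Theorem 5.2** (General nonexpansive networks).

- *If a nonexpansive network of width $d$ tracks $(\Gamma,Q)$, then $|Q|\le2^d d!$.*
- *If $|Q|\le2^d$, then some nonexpansive network of width $d$ tracks $(\Gamma,Q)$.*

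*Proof.* Let $Z$ be the closure of the set of reachable states. It is compact, and each $f_\gamma$ extends to a nonexpansive self-map of $Z$. By the margin condition, the tracked element extends to a continuous surjection $\lambda:Z\to Q$ with $\lambda(f_\gamma z)=\gamma\lambda(z)$.

Let $\Sigma$ be the closure of the semigroup generated by the pairs $(f_\gamma|_Z,\gamma)$. It is a compact topological semigroup. Every $(h,\gamma)\in\Sigma$ satisfies $\lambda\circ h=\gamma\circ\lambda$.

By Lemma A.3, there is an idempotent $\mathbf e\in\Sigma$ such that $H:=\mathbf e\Sigma\mathbf e$ is a group. The only idempotent of $\Gamma$ is $1$, so $\mathbf e=(e,1)$, and $H$ projects onto $\Gamma$.

The compact group $H$ acts on $Z_0:=e(Z)$. Its elements and their inverses are nonexpansive, so it acts by isometries. Any of its orbits is compact and homogeneous, and $\lambda$ maps that orbit onto $Q$. Theorem 4.2 gives the first statement.

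For the second, identify $Q$ with a subset of $\{0,1\}^d$. On $[0,1]^d$ define

$$f_\gamma(x)_j:=\min\Big\{1,\ \min_{q\in Q}\big((\gamma q)_j+\|x-q\|_\infty\big)\Big\}.$$

This map is nonexpansive and sends each $q\in Q$ to $\gamma q$. ∎

For the word problem of $S_m$ we have $|Q|=m!$. If $d\le m$, the theorem gives $(m-d)!\le m!/d!\le2^m$, and hence $d\ge m-O(m/\log m)$. Permutation matrices achieve $d=m$. So arbitrary nonexpansive nonlinearities save only a vanishing fraction of the width.

For row-normalized blocks there is a complete algebraic answer.

**Theorem 5.3** (Row-normalized networks). *The following statements are equivalent.*

1. *Some network of width $d$ whose maps are row-normalized blocks tracks $(\Gamma,Q)$.*
2. *The group $\Gamma$ is a quotient of a subgroup of $B_d$.*

*When they hold, one ReLU layer per letter suffices.*

*Proof.* Assume the second statement. Lift each letter to the given subgroup, and let it act on $[0,1]^d$ about the center of the cube. On the cube this map equals $\mathrm{ReLU}(Wx+b)$ with $W\in B_d$. Start at a point of the cube whose displacement from the center is generic. There are finitely many reachable states, and each determines the product of the lifted letters. So the network tracks $(\Gamma,Q)$.

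Now assume the first statement.

**Step 1: comparison matrices.** Each row-normalized block $f$ has a row-stochastic matrix $P$ such that

$$|f(x)-f(y)|\le P\,|x-y|\quad\text{for all }x,y.\tag{3}$$

For one layer, increase the entries of $|W|$ until each row sums to $1$. For a composition, multiply these matrices.

Repeat the construction in the proof of Theorem 5.2 with the triples $(f_\gamma|_Z,\gamma,P_\gamma)$. Inequality (3) is preserved by products and limits. We obtain an idempotent $(e,1,E)$ and a group $H$ that acts on $Z_0=e(Z)$ and projects onto $\Gamma$.

**Step 2: coordinates on $Z_0$.** The stochastic matrix $E$ is idempotent. Take $C_1,\dots,C_k$ and $\pi_1,\dots,\pi_k$ from Lemma A.3, and choose $i_l\in C_l$ for each $l$.

Let $x,y\in Z_0$ and $v=|x-y|$. Since $e$ fixes $Z_0$, inequality (3) gives $v\le Ev$. Thus $v_i\le\pi_lv$ for every $i\in C_l$. But $\pi_lv$ is an average of these entries with positive weights, so

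$$|x_{i_l}-y_{i_l}|=\pi_l|x-y|.\tag{4}$$

Every entry of $Ev$ is a convex combination of the numbers $\pi_lv$. So if all these numbers vanish, then $x=y$. Therefore $T(x):=(x_{i_1},\dots,x_{i_k})$ is injective on $Z_0$. Subtract a constant from each coordinate of $T$, so that its maximum and minimum on $Z_0$ sum to zero.

**Step 3: the action is linear.** Let $(h,\gamma,P)\in H$, and let $P'$ be the matrix of its inverse. Then $PE=P$, $P'E=P'$ and $PP'=P'P=E$.

Hence right multiplication by $P$ is an affine bijection of the set of probability vectors $\pi$ with $\pi E=\pi$. This set is the simplex with vertices $\pi_1,\dots,\pi_k$. So there is a permutation $\kappa$ with $\pi_lP=\pi_{\kappa(l)}$ and $\pi_{\kappa(l)}P'=\pi_l$. For $x,y\in Z_0$ we get

$$\pi_l|h(x)-h(y)|\le\pi_{\kappa(l)}|x-y|\le\pi_l|h(x)-h(y)|,$$

where the first step applies (3) to $h$ and the second applies it to the inverse of $h$. By (4),

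$$|T(hx)_l-T(hy)_l|=|T(x)_{\kappa(l)}-T(y)_{\kappa(l)}|.$$

An isometry between subsets of $\mathbb R$ has the form $t\mapsto\pm t+c$. Here $c=0$, by the centering and because $h(Z_0)=Z_0$. Therefore $T\circ h=U\circ T$ on $Z_0$ for some $U\in B_k$.

**Step 4: the quotient.** The matrices $U\in B_k$ that satisfy this relation for some element of $H$ form a subgroup. Since $T$ is injective, $U$ determines $h|_{Z_0}$. This in turn determines $\gamma$, because $\lambda(Z_0)=Q$. The map $U\mapsto\gamma$ is a homomorphism onto $\Gamma$. Finally, $B_k$ embeds in $B_d$. ∎

Counting modulo an odd prime $p$ therefore needs row-normalized width exactly $p$, whatever the activations and the depth of the blocks. By Theorem 5.2, width $\lceil\log_2p\rceil$ suffices for a general nonexpansive network.

Taking a single letter also describes the looped networks of [KLL+24] at this normalization. The possible cycle lengths of row-normalized looped networks of width $d$ are exactly the orders of the elements of $B_d$.

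## 6 EXAMPLES

### 6.1 Sharpness

Let the layers be independent uniform symmetries of $[0,1]^d$, each realized by one ReLU layer. Let $x$ have generic displacement from the center. For $L>2n$, the output is uniform on an orbit of $M=2^d d!$ points, even given the first and last $n$ layers.

Suppose that $\epsilon$ is less than $1/M$ and less than half the minimum distance in this orbit. Then any list of $M-1$ points fails with probability at least $1/M>\epsilon$. So Theorem 4.5 is optimal for every $d$. Uniform coordinate permutations show in the same way that $d!$ is optimal in the monotone case.

By Theorem 5.3, the regular action of $B_d$ attains the bound in Theorem 5.2.

### 6.2 Necessity of the Assumptions

- **The norm and the constant $K=1$.** Let the layers rotate the unit disk by independent angles, uniform on $[0,\alpha]$. The total middle angle equidistributes as $L\to\infty$, so a list needs $\Omega(1/\epsilon)$ points. These layers are Euclidean isometries. For any $K>1$ they are also $K$-Lipschitz in $\ell_\infty$, once $\alpha$ is small.
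- **Boundedness.** Independent uniform choices between $x\mapsto x+1$ and $x\mapsto x-1$ on $\mathbb R$ admit no list of bounded size.
- **Summable noise.** With identity layers on $[0,1]$, noise of size $1/t$ can move the state back and forth across the interval forever.

## 7 CONCLUSION

In a bounded, stationary ergodic, $\ell_\infty$-nonexpansive network, the middle layers choose among at most $2^d d!$ outputs for each input. Signed permutations attain this number, and they give the only extremal homogeneous sets. Under row normalization, they account for every group that a recurrent network can track.

We give no rate for the window length $n$ in Theorem 4.5, which depends on the process. We also do not know whether a transitive solvable isometry group forces the smaller bound $2^{O(d)}$ in Theorem 4.2.

# Appendix

**Roadmap.** Section A.1 proves two compactness lemmas. Section A.2 states the classical results used above.

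## A TOOLS FOR NONEXPANSIVE MAPS

### A.1 Compactness Lemmas

Call a map $h$ *noncontracting* if $\rho(h(x),h(y))\ge\rho(x,y)$ for all $x,y$. For metrics, the next lemma is due to [FH36]. We include the proof because $\rho$ may be asymmetric.

**Lemma A.1.** *A noncontracting self-map $h$ of a compact set $X\subset\mathbb R^d$ is an isometric bijection.*

*Proof.* Fix $x,y\in X$. Choose $n_1<n_2<\cdots$ such that $h^{n_k}(x)$ and $h^{n_k}(y)$ both converge. Put $m_k=n_{k+1}-n_k\ge1$. Since $h$ does not decrease $\|\cdot\|$-distances,

$$\|h^{m_k}(x)-x\|\le\|h^{n_{k+1}}(x)-h^{n_k}(x)\|\to0,$$

and likewise for $y$. Therefore

$$\rho(x,y)\le\rho(h(x),h(y))\le\rho(h^{m_k}(x),h^{m_k}(y))\to\rho(x,y).$$

So $h$ is isometric, and hence injective and continuous. Its image is compact and contains points tending to each $x$. Thus $h$ is onto. ∎

**Lemma A.2.** *Suppose that nonempty compact sets $A,B\subset\mathbb R^d$ dominate the same rational matrices. Then they are isometric, and every nonexpansive surjection $A\to B$ is an isometric bijection.*

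*Proof.* Take $a_1,\dots,a_k\in A$, and approximate the matrix $(\rho(a_i,a_j))$ from below by rational matrices. By the hypothesis and compactness, there are $b_i\in B$ with $\rho(b_i,b_j)\ge\rho(a_i,a_j)$.

Thus, for each finite subset of $A$, the maps that are noncontracting on it form a nonempty closed subset of $B^A$. By Tychonoff's theorem, there is a noncontracting map $h:A\to B$. By symmetry there is also one from $B$ to $A$.

Let $h':B\to A$ be any noncontracting map. By Lemma A.1, both $h'\circ h$ and $h\circ h'$ are isometric bijections. The first fact shows that $h'$ is onto. The second gives

$$\rho(x,y)\le\rho(h'x,h'y)\le\rho(hh'x,hh'y)=\rho(x,y).$$

So $h'$ is an isometric bijection.

Finally, any right inverse of a nonexpansive surjection $A\to B$ is noncontracting. It is therefore an isometric bijection, and the surjection is its inverse. ∎

### A.2 Classical Results

**Lemma A.3.**

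- *([Par67, Chapter I].) A continuous map from a compact metric space onto a metric space has a Borel right inverse.*
- *([Num52].) Every nonempty compact Hausdorff semigroup $\Sigma$ with jointly continuous multiplication contains an idempotent $\mathbf e$ such that $\mathbf e\Sigma\mathbf e$ is a group with identity $\mathbf e$.*
- *([Doo42].) Let $E$ be an idempotent row-stochastic $d\times d$ matrix. There are disjoint nonempty sets $C_1,\dots,C_k\subseteq[d]$ and probability vectors $\pi_l$ with support exactly $C_l$, with two properties. Every row of $E$ indexed by $C_l$ equals $\pi_l$, and every row of $E$ is a convex combination of $\pi_1,\dots,\pi_k$.*
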